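# Remove Finite Symmetries at the Optimal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetries of a loss function create low-capacity subspaces that gradient descent cannot leave. The method *syre* of Ziyin, Xu and Chuang pushes the parameters off these subspaces with a random static bias. For a finite symmetry group $G$, their analysis guarantees a push of order $1/\log|G|$ if $G$ is abelian. Otherwise the guarantee can be as weak as $1/|G|$. We determine the optimal guarantee for all finite orthogonal groups. It is $1/(hr)$, where $r\le\log_2|G|$ is the length of the longest chain of symmetric subspaces and $h$ measures the largest dihedral group involved in $G$. Dihedral groups are therefore the only obstruction to the logarithmic rate. Reflection groups show that no symmetry-agnostic regularizer of the same size improves on this by more than a constant factor. We also find the optimal rate when the group is known.

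## 1 Introduction

Many linear maps of the parameters leave a neural network unchanged. Hidden neurons can be permuted, signs can be flipped, and pooled filters can be rotated or reflected. When such maps form a finite group $G$, the loss satisfies
$$\ell(g\theta)=\ell(\theta)\qquad\text{for all } g\in G .$$
Each nontrivial subgroup fixes a proper subspace. On this subspace the model has fewer free parameters, and gradient descent never leaves it. Weight decay and gradient noise can both draw the model there (Ziyin, 2024; Chen et al., 2023).

Ziyin, Xu and Chuang (2025) counter this by centering the weight decay at a random point. They measure success by the gradient that points out of the symmetric subspaces. For a general group, their bound on the weakest such gradient is inversely proportional to the number $Z$ of minimal subgroups. This number can be exponential in the width of the network. It is thus unclear whether large nonabelian symmetries are hard to remove, and whether another method could do better.

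We answer both questions. Our contributions are:

1. We bound the strength of every additive regularizer, using reflection groups as hard instances (Section 4).
2. We prove that a random bias meets this bound on every finite group, with no dependence on the number of parameters (Section 5.1).
3. We determine, up to constants, the worst-case gain from knowing the group (Section 5.2).

Section 2 fixes the setting and Section 3 reviews earlier work. The proofs are in the appendix.

## 2 Finite Symmetries and Their Removal

**Notation.** Throughout, $G\le O(d)$ is a nontrivial finite group. For a subgroup $V$, the average $\overline V=|V|^{-1}\sum_{g\in V}g$ is the projector onto the symmetric subspace $\mathrm{Fix}(V)$. Put $P_V=I-\overline V$ and $k_V=\operatorname{rank}P_V$. For an element $g$, the symbols $P_g$ and $k_g$ refer to the subgroup it generates. Thus $P_g$ projects onto the *moved space* $\operatorname{im}(g-I)$, and we call $k_g$ the *codimension* of $g$. The distance from $y$ to the nearest symmetric subspace is
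$$\operatorname{gap}_G(y)=\min_{1\ne V\le G}\|P_Vy\| .$$
A *section* of $G$ is a quotient of a subgroup, and $D_n$ is the dihedral group of order $2n$. The vector $x$ is always standard Gaussian. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\ell$ be differentiable and $G$-invariant. A removal method trains on $\ell+R$ for a differentiable regularizer $R$. Up to a translation of the parameters, *syre* is the choice
$$R(\theta)=\gamma\|\theta-\theta_0\|^2,\qquad \theta_0\sim\mathcal N(0,\sigma_0^2I). \tag{1}$$
Following Ziyin et al., the *strength* of removal is
$$\Delta_V=\inf_{\theta\in \mathrm{Fix}(V)}\|P_V\nabla(\ell+R)(\theta)\|,\qquad \Delta(G,R)=\min_{1\neq V\le G}\Delta_V .$$

**Proposition 1.** *(1) The strength does not depend on $\ell$, and $\Delta(G,R)\le\operatorname{gap}_G(\nabla R(0))$. For $R=\gamma\|\theta-\theta_0\|^2$ equality holds, and $\Delta_V=2\gamma\|P_V\theta_0\|$. (2) If $\nabla(\ell+R)$ is $\beta$-Lipschitz, every stationary point is at distance at least $\Delta_V/\beta$ from $\mathrm{Fix}(V)$.*

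Scaling $R$ scales the strength, so methods must be compared at equal size. We measure size by $\|\nabla R(0)\|$. This is generous to a competing method, since it restricts $R$ at only one point.

Two integers control the answer.

**Definition 1.** The *polygon number* $h(G)$ is the largest $n$ such that $D_n$ is a section of $G$ and $e^{2\pi i/n}$ is an eigenvalue of some element of $G$. If there is no such $n$, then $h(G)=1$. The *chain length* $r(G)$ is the largest $r$ for which there are subgroups $1=V_0<V_1<\dots<V_r$ with pairwise distinct symmetric subspaces.

Each step of such a chain lowers the dimension and at least doubles the subgroup, so
$$r(G)\le\min(d,\log_2|G|).$$
Abelian groups have $h\le2$, and groups of odd order have $h=1$. In general $h$ is at most the largest order of an element.

## 3 Related Works

The closest result is Theorem 5 of Ziyin et al. (2025). It gives strength $\Omega(\gamma\sigma_0/Z)$ for general groups and $\Omega(\gamma\sigma_0/\log|G|)$ for abelian ones.¹ Their Theorem 4 treats $N$ given reflections at rate $1/N$. We know of no later improvement for general groups. Lim et al. (2024) remove symmetries by changing the architecture, which lies outside our additive model.

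Several neighboring problems concern other quantities.

- Slepian (1968) asks for a vector that every nonidentity element displaces far. Mittelholzer and Lahtonen (1996) solve this for reflection groups. Displacement differs from the gap: for $n$ rotations of the plane it is of order $1/n$, while the gap of a unit vector is $1$.
- Green (2020) and Gorodski et al. (2019) find points far from a given orbit.
- Guralnick and Tiep (2012) describe linear groups generated by elements near the identity.
- The discrete analogue of a bias is a distinguishing coloring. Russell and Sundaram (1998) analyze random colorings by a union bound. Duyan, Halasi and Maróti (2018) use block systems to determine, up to a constant factor, the number of colors a transitive group needs.

We borrow several methods. The reduction to primitive groups, and their analysis through the generalized Fitting subgroup, follow Collins (2008) and Green (2020). Like those works, ours relies on the classification of finite simple groups. The weighting by scales in the proof of Theorem 3 is modeled on the edge strengths of Benczúr and Karger (1996).

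¹ *We quote the forms given in their proof. The printed statement has a factor $k_V$ in place of $\sqrt{k_V}$, and the number of generators in place of $\log|G|$. Neither stronger form can hold. First, $\mathbb E\|P_Vx\|\le\sqrt{k_V}$. Second, a cyclic group whose generator rotates $s$ orthogonal planes with distinct prime orders has expected gap $O(s^{-1/2})$.*

## 4 Mirrors Limit Every Removal Method

We first compare a random bias with the best possible bias for the same group.

**Proposition 2.** *(A random bias is competitive.) Let $\omega^2=\min(k_G,\,2\ln|G|)$. For every unit vector $y$ and every $t>0$,*
$$\Pr\big(\operatorname{gap}_G(x)\ge t\operatorname{gap}_G(y)\big)\ge e^{-\omega t-t^2/2}.$$

Take $t$ of order $1/\omega$ and use Proposition 1. It follows that, on any finite group, no regularizer beats the typical strength of *syre* at equal size by more than a factor $O(\omega\sqrt d)$.

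To see how small both strengths can be, consider groups generated by reflections in hyperplanes, which we call mirrors.

**Theorem 1.** *Let $G\le O(d)$ be a reflection group of rank $r\ge2$ whose irreducible factors all have Coxeter number $h$. Then $h(G)=h$, $r(G)=r$, and:*

1. *$\Pr(\operatorname{gap}_G(x)\ge t)\le\exp(-hrt/\sqrt{2\pi})$ for all $t\ge0$;*
2. *if $Q$ is uniform on $O(d)$ and $R$ is any random regularizer independent of $Q$, then*
$$\mathbb E\,\Delta(QGQ^T,R)\le\frac{\pi\,\mathbb E\|\nabla R(0)\|}{hr\sqrt d};$$
3. *every regularizer, even one designed for $G$, satisfies*
$$\Delta(G,R)\le\frac{\sqrt{2\pi}\,\|\nabla R(0)\|}{h\sqrt r}.$$

The theorem covers sign flips ($h=2$) and permutations of $n\ge 3$ coordinates ($h=n$). It also covers $D_h^{\,s}$ acting on $s$ planes, where $h\ge2$ and $r=2s$ can be chosen freely. This last group is a symmetry of the pooled network
$$z\mapsto\sum_{j=1}^s a_j\sum_{g\in D_h}\phi(\langle gw_j,z\rangle),\qquad w_j\in\mathbb R^2 .$$

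Item (2) says that a method which does not know the group performs badly on some rotated copy of it. In particular, this applies to the anisotropic version of *syre*.

## 5 Removing Symmetry at the Optimal Strength

### 5.1 Unknown Symmetries

The groups in Theorem 1 have only $hr/2$ mirrors to avoid. A general group can have exponentially many maximal symmetric subspaces. Our main result is that it is nevertheless no harder to remove.

**Theorem 2.** *Let $G\le O(d)$ be any nontrivial finite group, with $h=h(G)$ and $r=r(G)$. Let $0<\delta<1$. With probability at least $1-\delta$, the regularizer (1) satisfies*
$$\Delta_V\ \ge\ \frac{c\,\delta\,\gamma\sigma_0}{h\,r}\,\sqrt{k_V}\qquad\text{for all subgroups } V\le G \text{ simultaneously.}$$

The bound involves neither $d$ nor the number of subgroups. Since $h\le 2$ for abelian groups, it contains the abelian rate of Ziyin et al.

The proof replaces the union bound over subgroups by a family of local tests. If some element nearly fixes $\theta_0$, then a collection of independent tests, of total size comparable to its codimension, takes small values. Each independent piece of $\theta_0$ takes part in tests of total weight only $O(h\epsilon)$ at tolerance $\epsilon$.

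Neuron permutations and sign flips act by signed permutation matrices. For such groups the dependence on $h$ can be removed.

**Corollary 1.** *Let $G$ consist of signed permutation matrices. Then Theorem 2 holds with $h$ replaced by the largest $n$ such that the alternating group $\mathrm{Alt}_n$ is a section of $G$. In particular, $\Delta(G,R)\ge c\delta\gamma\sigma_0/\log^2|G|$ with probability at least $1-\delta$.*

### 5.2 Known Symmetries

When the group is known, the bias can be chosen to meet item (3) of Theorem 1.

**Theorem 3.** *For every nontrivial finite $G\le O(d)$ there is a unit vector $y$ with*
$$\operatorname{gap}_G(y)\ge \frac{c}{h(G)\sqrt{r(G)}} .$$

Together, the three theorems settle how far the guarantee of *syre* can be improved.

**Corollary 2.** *(1) Fix $h\ge2$ and $2\le r\le d$. Let $G$ range over the nontrivial finite subgroups of $O(d)$ with $h(G)\le h$ and $r(G)\le r$. Let $R$ range over random regularizers with $\mathbb E\|\nabla R(0)\|\le1$. Then, with absolute implied constants,*
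$$\sup_R\inf_G\mathbb E\,\Delta(G,R)=\Theta\Big(\frac1{hr\sqrt d}\Big),\qquad \inf_G\sup_R\mathbb E\,\Delta(G,R)=\Theta\Big(\frac1{h\sqrt r}\Big).$$
*The first rate is attained by syre.*

*(2) Let $\mathcal C$ be a class of finite groups closed under isomorphism, subgroups and quotients. A bound $\mathbb E\operatorname{gap}_G(x)\ge c_{\mathcal C}/\log|G|$, with $c_{\mathcal C}>0$, holds for all nontrivial orthogonal groups in $\mathcal C$ if and only if $\mathcal C$ contains $D_n$ for only finitely many $n$.*

In the worst case, knowing the symmetry is therefore worth a factor of order $\sqrt{rd}$.

### 5.3 Hyperparameter Remark

To reach strength $\epsilon$ with probability $1-\delta$, it suffices to take $\gamma\sigma_0\ge Chr\epsilon/\delta$. Only upper bounds on $h$ and $r$ are needed. For $\delta\le1/2$, item (1) of Theorem 1 shows that the dependence on each of $h$, $r$, $\epsilon$ and $\delta$ is necessary.

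## 6 Examples

The table compares the guaranteed strengths at a fixed success probability, in units of $\gamma\sigma_0$ and up to constants.

| Symmetry | Earlier bound $1/Z$ | This work |
|---|---|---|
| Any nonabelian group of exponent 3, in any representation | $1/\lvert G\rvert$ | $1/\log\lvert G\rvert$ |
| Automorphisms of a complete binary tree with $n$ leaves, acting by signed permutations | at most $2^{-n/2}$ | $1/n$ |
| Any subgroup of $D_h^{\,s}$ acting on $s$ planes | can be $h^{-s}$ or less | $1/(hs)$ |
| Any group of signed permutations | can be $1/\lvert G\rvert$ | $1/\log^2\lvert G\rvert$ |

The first and third rows follow from Theorem 2, and the others from Corollary 1.

## 7 Conclusion

A random static bias removes every finite orthogonal symmetry with strength at least of order $\gamma\sigma_0/(hr)$. Reflection groups are the hardest case, and on them no symmetry-agnostic regularizer does essentially better. This optimality is a worst-case statement for given $h$ and $r$, and a particular representation can be easier. We have not computed the absolute constant in Theorem 2. It would be useful to find a proof that gives a small constant and avoids the classification of finite simple groups.

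## A Theoretical Details

### A.1 Proof of Proposition 1

Invariance gives $\nabla\ell(g\theta)=g\nabla\ell(\theta)$. So for $\theta\in\mathrm{Fix}(V)$ we have $P_V\nabla\ell(\theta)=0$, and only $P_V\nabla R(\theta)$ remains. Taking $\theta=0$ gives the inequality. For $R=\gamma\|\theta-\theta_0\|^2$, we have $P_V\nabla R=-2\gamma P_V\theta_0$ on all of $\mathrm{Fix}(V)$.

For part (2), let $\theta^*$ be stationary and $\theta\in\mathrm{Fix}(V)$. Then $\Delta_V\le\|\nabla(\ell+R)(\theta)\|\le\beta\|\theta-\theta^*\|$. ∎

### A.2 Proof of Proposition 2

We may assume $\operatorname{gap}_G(y)>0$, so the points $gy$ are distinct. Consider the convex cone
$$\mathcal K=\{z:\langle z,y-gy\rangle\ge0\text{ for all }g\in G\}.$$
It contains $y$, and its $|G|$ images tile $\mathbb R^d$ up to a null set.

For $z\in\mathcal K$, averaging over $g\in V$ gives $\langle z,P_Vy\rangle\ge0$. Hence $\|P_V(z+ty)\|\ge t\|P_Vy\|$. So the gap is at least $t\operatorname{gap}_G(y)$ on $\mathcal K+ty\subseteq\mathcal K$, and by invariance on all images of this set. The probability in question is therefore at least
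$$|G|\Pr(x\in\mathcal K+ty)=\mathbb E\big[e^{-t\langle x,y\rangle-t^2/2}\,\big|\,x\in\mathcal K\big].$$

By Jensen's inequality it remains to bound $\mathbb E[\langle x,y\rangle\mid x\in\mathcal K]=\mathbb E\max_g\langle x,gy\rangle$. The expected maximum of $|G|$ standard Gaussians is at most $\sqrt{2\ln|G|}$. Also $\langle x,gy\rangle\le\langle \overline Gx,y\rangle+\|P_Gx\|$ for all $g$, and the right side has mean at most $\sqrt{k_G}$. ∎

### A.3 Proof of Theorem 1

We use standard facts on an irreducible reflection group of rank $j$ and Coxeter number $h$ (Humphreys, 1990, Ch. 3). It has $hj/2$ mirrors, and its basic invariants have degree at most $h$. If $j\ge2$, it contains a copy of $D_h$ acting naturally on a plane.

An eigenvalue of order $n$ forces $n$ to divide the degree of any basic invariant that is nonzero at the eigenvector, and such an invariant exists. Hence $h(G)\le h$. Equality follows from the copy of $D_h$, which for $h=2$ is generated by two sign flips. Adding simple reflections one at a time gives $r(G)\ge r$, and $r(G)\le k_G=r$.

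*Item (1).* Let $\varphi(t)$ be the probability that $x$ is at distance at least $t$ from all $hr/2$ mirrors. Then $\Pr(\operatorname{gap}_G(x)\ge t)\le\varphi(t)$. Since all chambers are congruent,
$$\varphi(t)=|G|\Pr\big(\langle\alpha,x\rangle\ge t\text{ for all unit positive roots }\alpha\big).$$
These constraints are jointly convex in $(x,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log\varphi$ is concave on $[0,\infty)$. Inclusion–exclusion gives
$$\varphi(t)=1-\tfrac{hr}2\sqrt{2/\pi}\;t+O_G(t^2)\qquad(t\downarrow0).$$
A concave function lies below its tangent at $0$, which proves (1).

*Item (2).* Item (1) gives $\mathbb E\operatorname{gap}_G(x)\le\sqrt{2\pi}/(hr)$. Also $\mathbb E\|x\|\ge\mathbb E\|x\|_1/\sqrt d=\sqrt{2d/\pi}$. For a fixed vector $b$, homogeneity gives
$$\mathbb E\operatorname{gap}_{QGQ^T}(b)=\mathbb E\operatorname{gap}_G(Q^Tb)=\|b\|\,\frac{\mathbb E\operatorname{gap}_G(x)}{\mathbb E\|x\|}\le\frac{\pi\|b\|}{hr\sqrt d}.$$
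Condition on $R$, take $b=\nabla R(0)$ and apply Proposition 1.

*Item (3).* For a unit vector $y$, Proposition 2 and item (1) give
$$e^{-t\sqrt r-t^2/2}\le \exp\big(-hrt\operatorname{gap}_G(y)/\sqrt{2\pi}\big).$$
Take logarithms, divide by $t$ and let $t\to0$. This gives $\operatorname{gap}_G(y)\le\sqrt{2\pi}/(h\sqrt r)$, and Proposition 1 finishes the proof. ∎

### A.4 Lemmas

We use the following published results.

- **(F1)** A primitive permutation group of degree $b>24$ either has order at most $b^{1+\log_2b}$, or lies between $\mathrm{Alt}_m^t$ and $S_m\wr S_t$ acting on $t$-tuples of $j$-subsets of $\{1,\dots,m\}$, with $1\le j\le m/2$ (Maróti, 2002).
- **(F2)** In a primitive group of degree $b$ that does not contain $\mathrm{Alt}_b$, every nonidentity element moves at least $c\sqrt b$ points (Liebeck and Saxl, 1991).
- **(F3)** A finite quasisimple group $L$ is generated by two elements (Aschbacher and Guralnick, 1984). If $L$ is not an alternating group and has a faithful irreducible complex representation of degree $m$, then $\log|L|=O(\log^2m)$. This follows from the classification, Landazuri and Seitz (1974), and Schur (1911).
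- **(F4)** For large $n$, the only nontrivial irreducible complex representation of $\mathrm{Alt}_n$ of degree below $n(n-3)/2$ is the standard one, of degree $n-1$ (Rasala, 1977; see Green, 2020, Appendix A). Also $\mathrm{Aut}(\mathrm{Alt}_n)=S_n$.
- **(F5)** If $S$ is a conjugation-invariant subset of a nonabelian finite simple group $L$ and $|S|>1$, then $S^m=L$ for all $m\ge C\log|L|/\log|S|$ (Liebeck and Shalev, 2001).
- **(F6)** A finite subgroup of $O(a)$ has an abelian normal subgroup whose index is bounded in terms of $a$ (Jordan's theorem).
- **(F7)** The components (subnormal quasisimple subgroups) of a finite group commute with each other and with its Fitting subgroup. The product of the Fitting subgroup and the components contains its own centralizer (Aschbacher, 2000, §31).

Codimension is subadditive and is invariant under conjugation and inversion. Hence $k_{[f,g]}\le2k_g$. Also, if $g_1,\dots,g_t$ have no common nonzero fixed vector, then $\sum_i k_{g_i}$ is at least the dimension of the space.

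**Lemma 1.**

1. *The polygon number does not increase on passing to a subgroup or restricting to an invariant subspace.*
2. *If $\mathrm{Alt}_n$ is a section of $G$, then $n\le4h(G)$.*
3. *Let $U_k$ be the sum of the moved spaces of all elements of codimension at most $k$. Let $E_0=U_1$ and $E_j=U_{2^j}\cap U_{2^{j-1}}^\perp$ for $j\ge1$. These spaces are $G$-invariant, and*
$$\dim U_k\le k\,r(G),\qquad\sum_j2^{-j}\dim E_j\le r(G).$$

*Proof.* Part (1) is immediate from the definition.

For (2), we may assume $n\ge5$. Bertrand's postulate gives an odd prime $p$ with $(n-2)/2<p\le n-2$. Then $D_p\le S_{n-2}\hookrightarrow\mathrm{Alt}_n$. Moreover, $G$ has an element of order $p$, and one of its powers has eigenvalue $e^{2\pi i/p}$. So $n\le2p+2\le4h(G)$.

For (3), invariance holds because conjugation preserves codimension. Choose elements of codimension at most $k$ one at a time, each enlarging the sum of the moved spaces, until that sum is $U_k$. The subgroups generated along the way have distinct symmetric subspaces, so at most $r(G)$ elements are chosen. This gives the first bound. For the second, continue a single such sequence through the stages $k=1,2,4,\dots$. Stage $2^j$ adds at least $2^{-j}\dim E_j$ elements. ∎

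**Lemma 2.** *Let $\Pi\le S_b$ be primitive and not contain $\mathrm{Alt}_b$. For $s\ge1$, at most $C^s$ elements of $\Pi$ move at most $s$ points.*

*Proof.* We may assume that $b$ is large. If $\log|\Pi|=O(\sqrt b)$, the claim follows from (F2). This covers the first case of (F1). It also covers the second case when $jt\ge3$. Indeed, then $m=O(b^{1/3})$ and $t\le\log_2b$, so $\log|\Pi|=O(b^{1/3}\log^2b)$.

There remain the actions of $S_m$ on pairs and of $S_m\wr S_2$ on $\{1,\dots,m\}^2$. A permutation that moves $i$ of the $m$ points moves at least $i(m-2)/2$ pairs. Used in one coordinate of $S_m\times S_m$, it moves at least $im$ points of the square. At most $m^{2i}$ permutations move at most $i$ points. So these elements contribute at most $m^{8s/(m-2)}\le C^s$.

An element that exchanges the two coordinates fixes at most $m$ points. It is counted only when $s\ge b/2$, and then $|\Pi|\le C^s$. ∎

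Call a finite group $H\le O(E)$ *primitive* if it does not permute the summands of any orthogonal decomposition of $E$ into two or more nonzero subspaces.

**Lemma 3.** *Let $H\le O(E)$ be primitive, $a=\dim E$ and $h\ge h(H)$.*

1. *If $a\ge2$, every orbit of $H$ lies on at most $C^ah^{a-2}$ circles centered at the origin.*
2. *One of the following holds.*
   - *Type I. For every $k\ge1$, the elements of codimension $k$ have at most $(Ch)^k$ distinct moved spaces.*
   - *Type II. For some $2\le n\le4h$ and some Euclidean space $X$, we can identify $E$ isometrically with $\{z\in X^n:\sum_iz_i=0\}$ so that the following is true. The elements of $H$ that are not permutations of the $n$ entries have codimension at least $n/3$, and those of codimension $k$ have at most $(Ch)^k$ distinct moved spaces.*

*Proof.* **Step 1: scalars.** The isotypic components of a normal subgroup are orthogonal and are permuted by $H$, so there is only one. In particular, a nontrivial normal subgroup fixes no nonzero vector.

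Let $A$ be an abelian normal subgroup of largest order. Its real span is a field $\mathbb F\in\{\mathbb R,\mathbb C\}$, and $A$ is a cyclic group of unit scalars of the $\mathbb F$-space $E$. For $a\ge2$, each orbit of $A$ thus lies on a circle centered at the origin.

Every element of $H$ normalizes $\mathbb F$, so it is linear or conjugate-linear. The linear elements form the centralizer $K$ of $A$, which has index at most $2$. By the choice of $A$,
$$\text{every abelian normal subgroup of $H$ contained in $K$ lies in $A$.}\tag{2}$$

Suppose $g\in H\setminus K$. Then $g$ inverts $A$. The subgroup $\langle g^2\rangle$ is central in $\langle A,g\rangle$ and meets $A$ in at most two elements. Thus $\langle A,g\rangle/\langle g^2\rangle\cong D_n$ with $n\in\{|A|,|A|/2\}$, and $A$ contains the scalar $e^{2\pi i/n}$. So $K\ne H$ implies $|A|\le2h$.

**Step 2: reduction to cosets.** We claim that a coset $gA$ contributes at most $2^kh$ moved spaces of dimension $k\ge1$. If $K\ne H$, this follows from $|A|\le 2h$. If $K=H$, the nonzero fixed spaces of the elements of $gA$ are mutually orthogonal eigenspaces of $g$. For $k<a$, at most $a/(a-k)\le k+1$ of them have dimension $a-k$. For $k=a$, the only moved space is $E$.

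It therefore suffices to prove two bounds:
$$|H:A|\le C^ah^{a-2}\quad(a\ge2),$$
and that the relevant elements of codimension $k$ lie in at most $C^kh^{k-1}$ cosets of $A$. For bounded $a$, both follow from (F6), and $H$ has Type I. From now on, $a$ exceeds a large absolute constant.

**Step 3: the Fitting subgroup.** Let $F$ be the Fitting subgroup of $K$. By (2), its center is $A$. If $F$ had nilpotency class $j\ge3$, the $(j-1)$th term of its lower central series would be abelian, normal in $H$, and not central in $F$. This contradicts (2). Hence $[F,F]\le A$.

Each $f\in F\setminus A$ is therefore conjugate to $zf$ for a scalar $z\ne1$, and so has trace $0$ over $\mathbb F$. Representatives of the cosets of $A$ in $F$ are thus orthogonal for the trace inner product. Hence $t:=|F:A|\le a^2$.

The group $F$ is generated by $A$ and at most $2\log_2a$ further elements $f$. Since $f^t\in A$, every $K$-conjugate of $f$ has the same $t$th power as $f$. Each coset of $A$ in $F$ contains at most $t$ elements with a given $t$th power. So $f$ has at most $t^2\le a^4$ conjugates under $K$, and $K$ induces at most $a^{8\log_2a}$ automorphisms of $F$.

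**Step 4: the components.** The product of the components $L_i$ of $K$ is normal in $H$, so it acts isotypically. Its complex irreducible constituents are therefore one faithful representation and possibly its complex conjugate. That representation is a tensor product of faithful irreducible representations of the $L_i$, of degrees $m_i\ge2$ with $\prod m_i\le a$. In particular, there are at most $\log_2a$ components, and none fixes a nonzero vector.

Call a component *large* if it is $\mathrm{Alt}_n$ with $n\ge a^{2/5}$. By (F4), at most two components are large. Let $B$ be their product, which is direct, and let $N$ be the product of the others. Both are normal in $H$.

By (F3), $\log|N|=O(a^{2/5}\log^2a)$, and $N$ is generated by at most $2\log_2a$ elements. Hence $\log|\mathrm{Aut}\,N|=O(a^{2/5}\log^3a)$. Together with Step 3, this shows that the centralizer $K_0$ of $FN$ in $H$ satisfies
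$$|H:K_0|\le e^{\sqrt a}.$$

We claim that every $g\notin K_0$ has $k_g\ge\sqrt a$.

- If $g$ does not centralize $F$, choose $f\in F$ with $[f,g]\ne1$. Either this element or its commutator with another element of $F$ is a nonidentity scalar. Hence $a\le4k_g$.
- If $g$ does not centralize $N$, choose $f\in N$ with $[f,g]\ne1$. The normal closure of $[f,g]$ in $H$ lies in $N$, so it is generated by at most $\log_2|N|$ conjugates of $[f,g]$. It fixes no nonzero vector. Hence $a\le2k_g\log_2|N|$.

This proves the claim. It follows that, for every $k$, the elements of codimension at most $k$ lie in at most $e^k$ cosets of $K_0$.

By (F7) and (2), the centralizer of $FNB$ in $H$ is $A$. So $gA$ is determined by $gK_0$ and the automorphism that $g$ induces on $B$. It remains to count these automorphisms.

**Step 5: every large component has $n\log n\le a$.** Fix two generators of each large component $L$, and put $S_L=\{f\in L:k_f\le4k\}$.

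If $|S_L|>1$, then (F5) writes each generator as a product of $O(\log|L|/\log|S_L|)$ elements of $S_L$. Since $L$ fixes no nonzero vector, $a=O(k\log|L|/\log|S_L|)$. As $\log|L|\le a$, we obtain $|S_L|\le C^k$.

Because $B$ has trivial center, an element of $B$ is determined by its commutators with the at most four chosen generators. If the element has codimension at most $2k$, these commutators lie in the sets $S_L$. So $B$ has at most $C^k$ elements of codimension at most $2k$.

Now let $g\in H$ have $k_g\le k$. Its action on $B$ is determined by its commutators with the chosen generators. These lie in $B$ and have codimension at most $2k$. So such elements $g$ lie in at most $C^k$ cosets of $A$. Thus $H$ has Type I, and $k=a$ gives the index bound.

**Step 6: some large component has $n\log n>a$.** Since $(n-1)(a^{2/5}-1)>a$, it is the only large component, and $B=\mathrm{Alt}_n$. Lemma 1 gives $n\le4h$.

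By (F4), $E$ is a sum of $b=a/(n-1)\le2\log n$ copies of the standard representation. Identify $E$ with the zero-sum subspace of $X^n$, where $\dim X=b$. Each $g\in H$ acts on $B$ as conjugation by some $\tau\in S_n$. The standard representation is absolutely irreducible, so Schur's lemma gives $g=\tau\otimes u$ with $u\in O(X)$.

If $u=I$, then $g$ permutes the entries. Suppose $u\ne I$, and let $\tau$ have $n-j$ cycles, of which $i$ are fixed points. A vector of $X^n$ fixed by $\tau\otimes u$ is determined by one entry per cycle, and its entries at the fixed points of $\tau$ are fixed by $u$. So the codimension on $X^n$ is at least $bj+i\ge\max(j,n/2)$. On $E$ this gives
$$k:=k_g\ge\max(j,n/2)-b .$$
Hence $k\ge n/3$ and $j\le k+b$.

The identity $\sum_{\tau\in S_n}z^{j(\tau)}=\prod_{l=1}^{n-1}(1+lz)$ at $z=1/n$ bounds the number of such $\tau$ by
$$2^nn^{k+b}\le4^nn^{k-1}\le64^k(4h)^{k-1}.$$
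With Step 4, this is the required number of cosets, and $H$ has Type II. Finally, since $n-3\le a-2$,
$$|H:A|\le e^{\sqrt a}\,n!\le6e^{\sqrt a}\,n^{n-3}\le C^ah^{a-2}.\qquad∎$$

The next lemma is the main step. Suppose $x$ is a function of independent random variables $(\xi_i)_{i\in J}$. A *test* $T$ consists of a nonempty set $J_T\subseteq J$, an integer size $s_T\ge|J_T|/4$, and a nonnegative function $f_T$ of $(\xi_i)_{i\in J_T}$. Tests are *disjoint* if their sets $J_T$ are pairwise disjoint. The *weight* of $T$ at tolerance $\epsilon>0$ is
$$w_T=\exp\big(6s_T-f_T^2/(2\epsilon^2)\big).$$

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $G\le O(d)$ be finite and $h\ge h(G)$. One can realize $x$ as above with $|J|\le2d$, and choose a finite family of tests, so that:*

1. *for every $g\in G$ there are disjoint tests with $\sum s_T\ge k_g/3$ and $\sum f_T^2\le4\|P_gx\|^2$;*
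2. *if $C_0h\epsilon\le1$, then $\sum_{T:\,i\in J_T}\mathbb E\,w_T\le C_0h\epsilon$ for every $i\in J$.*

*Proof.* **The forest.** We build a forest of subspaces that is permuted by $G$. The roots are the summands of an orthogonal decomposition of $\mathbb R^d$ into irreducible subspaces.

Suppose $u$ is a node on which its stabilizer $G_u$ acts irreducibly. If the action is primitive, $u$ is a leaf. Otherwise, choose an orthogonal decomposition of $u$ permuted by $G_u$ with the fewest parts $b\ge2$. These parts are the children of $u$. Make this choice once in each $G$-orbit of nodes, and transport it by $G$.

The group $\Pi_u$ induced on the children is transitive by irreducibility, and primitive by the minimality of $b$. The stabilizer of a child acts irreducibly on it, since otherwise the images of a proper invariant subspace would span a proper $G_u$-invariant subspace of $u$. So the construction continues until it reaches leaves.

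Call $u$ *full* if $\Pi_u\supseteq\mathrm{Alt}_b$. In that case $b\le4h$ by Lemma 1. Using Lemma 2 for the other nodes, we always have
$$|\Pi_u|\le(C_1h)^{b-1}\tag{3}$$
for an absolute constant $C_1\ge1$.

Let $x_v$ be the component of $x$ in the node $v$. A leaf of Type I carries one variable, $x_v$ itself. A leaf of Type II carries $n$ independent standard Gaussians $\xi_1,\dots,\xi_n\in X$, and $x_v$ is their projection onto the zero-sum subspace. A leaf of dimension $a$ carries at most $a+1\le 2a$ variables.

**The tests.** A permutation $\tau$ that moves $s$ points admits at least $s/3$ disjoint pairs of the form $\{i,\tau i\}$. Fix such a matching $M_\tau$ for each permutation. There are three kinds of test.

- *Subspace tests.* At a leaf $v$, take one test for each moved space $W$ counted in Lemma 3(2). It uses all variables of $v$ and has size $\dim W$. The function $f_T$ is the norm of the projection of $x_v$ onto $W$.
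- *Pair tests.* At a leaf of Type II, take one test for each pair $i\ne j$. It uses $\xi_i$ and $\xi_j$, has size $\dim X$, and $f_T=\|\xi_i-\xi_j\|$.
- *Matching tests.* Let $M$ be a nonempty set of disjoint pairs of children of $u$, where each child has dimension $a$. Its test uses all variables below the matched children, has size $a|M|$, and
$$f_T^2=\sum_{\{v,v'\}\in M}\ \min_{g\in G:\ gv=v'}\|gx_v-x_{v'}\|^2 .$$
If $u$ is full, take all $M$ consisting of one pair. Otherwise, take $M_\tau$ for each $1\ne\tau\in\Pi_u$.

In every case $|J_T|\le4s_T$.

**Proof of (1).** The space $\mathbb R^d$ is an orthogonal sum of $g$-invariant pieces of two kinds. The first kind is a leaf stabilized by $g$. The second is the sum of the children that $g$ moves, at a node $u$ stabilized by $g$. Both $k_g$ and $\|P_gx\|^2$ add over the pieces, and different pieces use different variables. It thus suffices to treat one piece, on which $\|gx-x\|^2\le4\|P_gx\|^2$.

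On a piece of the second kind, let $\tau\in\Pi_u$ be induced by $g$. Use the test $M_\tau$, or its individual pairs if $u$ is full. The total size is at least a third of the dimension of the piece. Moreover,
$$\sum f_T^2\le\sum_{v:\,\tau v\ne v}\|gx_v-x_{\tau v}\|^2,$$
and the right side is $\|gx-x\|^2$ on the piece.

On a leaf of Type II where $g$ permutes the entries by $\tau$, use the pair tests of $M_\tau$. The same estimates hold, because the entry $\tau i$ of $gx_v-x_v$ is $\xi_i-\xi_{\tau i}$. On any other leaf where $g$ acts nontrivially, use the subspace test of its moved space.

**Proof of (2).** We may assume that $h\epsilon$ is below a small absolute constant. A standard Gaussian $z\in\mathbb R^k$ satisfies $\mathbb E\,e^{-\|z-y\|^2/2\epsilon^2}\le\epsilon^k$ for every $y$. So the subspace and pair tests that use a given variable have total expected weight at most
$$\sum_{k\ge1}(Ce^6h\epsilon)^k+4h(e^6\epsilon)^{\dim X}=O(h\epsilon).$$

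For the matching tests, define
$$q_v=\sup_{y\in v}\ \mathbb E\max_{g\in G_v}e^{-\|x_v-gy\|^2/2\epsilon^2}.$$
This is constant on $G$-orbits of nodes. We claim that, for an absolute constant $C_2$, every node $v$ of dimension $a$ satisfies
$$C_1h\,q_v\le(C_2h\epsilon)^{\lceil a/2\rceil}.\tag{4}$$

For a leaf with $a=1$, we have $q_v\le2\epsilon$. For a leaf with $a\ge2$, consider a circle of radius $t$ centered at the origin. The squared distance from $x_v$ to it is $(\|x'\|-t)^2+\|x''\|^2$, where $x'$ is the component in the plane of the circle and $x''$ is the rest. The density of $\|x'\|$ is at most $e^{-1/2}$. So this circle contributes at most $\sqrt{2\pi/e}\;\epsilon\cdot\epsilon^{a-2}$ to $q_v$. Lemma 3(1) now gives
$$q_v\le2C^ah^{a-2}\epsilon^{a-1}.$$
This implies (4), since $a-1\ge\lceil a/2\rceil$.

Next let $u$ have $b$ children, and write $y\in u$ as $\sum y_v$. If $g\in G_u$ induces $\tau$, then $gy_v$ lies in $\{g'y_v:g'\in G,\ g'v=\tau v\}$, which is a single orbit of $G_{\tau v}$. Summing over $\tau$ and using the independence of the children gives $q_u\le|\Pi_u|\,q_v^b$. By (3),
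$$C_1hq_u\le(C_1hq_v)^b .$$
Since $b\lceil a/2\rceil\ge\lceil ab/2\rceil$, (4) follows by induction.

In a matching test, different pairs are independent. Conditioning on one member of each pair gives $\mathbb E\,w_T\le(e^{6a}q_v)^{|M|}$. Put $\rho=e^{12}C_2h\epsilon$, so that $e^{6a}q_v\le\rho^{\lceil a/2\rceil}/h$ by (4).

- At a full node, a given variable occurs in at most $4h$ tests. They contribute at most $4\rho^{\lceil a/2\rceil}$.
- At any other node, Lemma 2 shows that at most $C^{3j}$ tests have $|M|=j$. They contribute at most $\sum_{j\ge1}(C^3\rho^{\lceil a/2\rceil})^j=O(\rho^{\lceil a/2\rceil})$.

A variable occurs only in the matching tests of the ancestors of its leaf, and these ancestors have distinct values of $a$. The total is therefore $O\big(\sum_{a\ge1}\rho^{\lceil a/2\rceil}\big)=O(h\epsilon)$. ∎

### A.5 Proof of Theorem 2

Write $\theta_0=\sigma_0x$, and put $\epsilon=\delta/(8C_0hr)$. Fix $k\ge1$. We bound the probability that some $g$ of codimension $k$ satisfies
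$$\|P_gx\|^2\le\epsilon^2k/2.\tag{5}$$

The moved spaces of all such elements lie in $U_k$, and $\dim U_k\le rk$ by Lemma 1. Apply Lemma 4 to the restriction of $G$ to $U_k$. Then
$$\sum_T\mathbb E\,w_T\le2rk\cdot C_0h\epsilon=\delta k/4 .$$

Let $Y$ be the sum of $\prod_{T\in\mathcal T}w_T$ over all nonempty sets $\mathcal T$ of disjoint tests. Disjoint tests are independent, so
$$\mathbb E\,Y\le\prod_T(1+\mathbb E\,w_T)-1\le e^{\delta k/4}-1\le\frac{\delta k}4\,e^{k/2}.$$

If (5) holds, Lemma 4(1) gives disjoint tests whose weights have product at least $e^{2k-k}$. So $Y\ge e^k$. By Markov's inequality, this has probability at most $\frac\delta4ke^{-k/2}$.

Now $\sum_{k\ge1}ke^{-k/2}<4$. Hence, with probability at least $1-\delta$, every $g\in G$ satisfies $\|P_gx\|^2\ge\epsilon^2k_g/2$.

Finally, let $V$ be a subgroup. The average of $\operatorname{tr}(I-g)$ over $V$ is $k_V$, and $\operatorname{tr}(I-g)\le2k_g$. So some $g\in V$ has $k_g\ge k_V/2$. By Proposition 1,
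$$\Delta_V=2\gamma\sigma_0\|P_Vx\|\ge2\gamma\sigma_0\|P_gx\|\ge\gamma\sigma_0\,\epsilon\sqrt{k_V}.\qquad∎$$

### A.6 Proof of Corollary 1

Build the forest of Lemma 4 from coordinate subspaces. The roots are spanned by the orbits of $G$ on the coordinate axes. The children of a node form a system of maximal proper blocks for its stabilizer. The leaves are the axes.

Each $\Pi_u$ is again primitive. A leaf has at most one subspace test and satisfies $q_v\le2\epsilon$, so Lemma 3 is not needed. The only remaining use of $h\ge h(G)$ is to bound the degree of a full node, and that degree is at most $n$. So Lemma 4 holds with $n$ in place of $h$.

In Section A.5, replace $U_k$ by the span of the basis vectors $e_i$ such that $ge_i\ne e_i$ for some $g$ with $k_g\le k$. This coordinate subspace is invariant and contains $U_k$. Each such $g$ moves at most $\operatorname{tr}(I-g)\le2k$ basis vectors. Choose such elements one at a time, each moving a basis vector fixed by all the earlier ones. As in Lemma 1(3), at most $r$ are chosen, so the subspace has dimension at most $2rk$. Halving $\epsilon$ completes the argument.

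The last claim follows from $n!/2\le|G|$ and $r\le\log_2|G|$. ∎

### A.7 Proof of Theorem 3

Put $h=h(G)$, $r=r(G)$ and $\epsilon=1/(2C_0h)$. We first show that every nonzero invariant subspace $E$, of dimension $a$, contains a vector $y_E$ with
$$\|y_E\|^2\le8a,\qquad\|P_gy_E\|^2\ge\frac{\epsilon^2}6\,k_{g|_E}\quad\text{for all }g\in G.\tag{6}$$

Apply Lemma 4 on $E$, and put $p_T=\mathbb E\,w_T$. For each variable $i$, part (2) of the lemma gives $\prod_{T:\,i\in J_T}(1-p_T)\ge1/2$.

Say that $T$ *fails* if $f_T^2\le2\epsilon^2s_T$. In that case $w_T\ge e^{5s_T}$. Hence
$$\Pr(T\text{ fails})\le e^{-5s_T}p_T\le2^{-|J_T|}p_T\le p_T\prod_{T'\ne T:\ J_{T'}\cap J_T\ne\emptyset}(1-p_{T'}).$$
This is the hypothesis of the general Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1). Its conclusion is that no test fails with probability at least
$$\prod_T(1-p_T)\ge2^{-|J|}\ge4^{-a}.$$

On the other hand,
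$$\Pr(\|x\|^2>8a)\le e^{-2a}\,\mathbb E\,e^{\|x\|^2/4}=(\sqrt2\,e^{-2})^a<4^{-a}.$$
So some outcome has no failing test and $\|x\|^2\le8a$. By Lemma 4(1), it satisfies (6).

Now take the spaces $E_j$ of Lemma 1, and put $y=\sum_j2^{-j/2}y_{E_j}$, omitting zero spaces. Then $\|y\|^2\le8r$.

For $g\ne1$, let $j\ge0$ be least with $k_g\le2^j$. The moved space of $g$ lies in $E_0\oplus\dots\oplus E_j$, so
$$\|P_gy\|^2\ge\frac{\epsilon^2}6\sum_{i\le j}2^{-i}k_{g|_{E_i}}\ge\frac{\epsilon^2}6\,2^{-j}k_g\ge\frac{\epsilon^2}{12}.$$
Normalizing $y$ proves the theorem. ∎

### A.8 Proof of Corollary 2

For the first lower bound in (1), use *syre* with $2\gamma\sigma_0\sqrt d=1$ and apply Theorem 2 with $\delta=1/2$. For the second, use $R=\frac12\|\theta-y\|^2$ with $y$ from Theorem 3. The upper bounds are items (2) and (3) of Theorem 1, applied to $D_h^{\lfloor r/2\rfloor}\le O(d)$.

For (2), suppose $\mathcal C$ contains $D_n$ for only finitely many $n$. Then $h$ is bounded on $\mathcal C$, and Theorem 2 gives the claim because $r\le\log_2|G|$.

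Otherwise, let $D_n\in\mathcal C$ act on the plane, with $n$ arbitrarily large. Theorem 1 gives $\mathbb E\operatorname{gap}_{D_n}(x)\le\sqrt{2\pi}/(2n)$, which is $o(1/\log|D_n|)$. ∎
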